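\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{preview}{Theorem (Preview of Theorem~\ref{thm:main})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Global Localization of Unstable Systems\\ among Random Landmarks with One-Bit Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether an unstable agent can find itself from an arbitrarily large prior when its only sensor is one bit that reports whether some landmark is near. The dynamics in $\R^n$ are linear, controllable and free of disturbances, and all eigenvalues of the system matrix $A$ lie outside the unit circle. The agent has a map of nominal landmark positions, which form a Poisson process. Each true position may be off by up to a fixed distance smaller than the sensing radius. Let $q$ be the larger of the probabilities that a point is compatible with the reading $0$ and with the reading $1$. We prove that, for almost every map, feedback can confine the agent to a distance polynomial in the prior radius $R$, and thereby recover its initial state, if and only if $q|\det A|<1$. In that case we determine the optimal exponent and the leading term of the localization time. If $1/q<|\det A|<2$, the required distance jumps to $\exp(\Theta(R^n))$. If the map is exact, the initial state is uniformly distributed, and a vanishing failure probability is allowed, the threshold for $\ln|\det A|$ moves from the min-entropy of one reading to its Shannon entropy.
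\end{abstract}

\noindent\textbf{Keywords:} active localization, set-based estimation, data-rate theorem, stochastic geometry

\section{Introduction}\label{sec:intro}

A robot that is switched on at an unknown place must first find out where it is. Practical methods do this by matching rich sensor data against a map~\cite{thrun}. We consider a much less favorable situation: the landmarks all look alike, the sensor returns one bit per step, and the dynamics are unstable, so that uncertainty grows while the agent tries to resolve it.

The data-rate theorem says that one bit per step can stabilize a fully unstable linear system if $|\det A|<2$, and cannot if $|\det A|>2$~\cite{nair,tatikonda}. Its positive half assumes that the designer chooses the encoder. For a sensor that is given, Delchamps~\cite{delchamps} used feedback to extract state information from a fixed quantizer, and Li et al.~\cite{li} gave conditions in terms of the information that flows through the sensor. Liberzon and Mitra~\cite{lm} described the configurations that a coarse landmark sensor cannot distinguish.

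Our starting point is the work of Yuceel, Liberzon and Mitra~\cite{ylm}. They showed that an unstable agent can recover its initial state from a proximity bit and one uncertain landmark, provided that it starts inside the sensing ball and that $A$ is close enough to the identity. They also indicated how to adapt their estimator to several landmarks without data association, but gave no convergence result for that case. With one landmark, some restriction on the prior is unavoidable. While all readings are $0$ the inputs follow one fixed sequence, so the initial states that ever produce a $1$ have volume at most $\sum_{k\ge0}|\det A|^{-k}$ times that of the sensing ball. The same argument applies to any finite set of landmarks. Localization from arbitrarily large priors therefore needs an infinite field of them.

We take this field to be Poisson. That model has been used for static localization from ranges and angles to identical landmarks~\cite{hu}, and for flight through a random forest of obstacles~\cite{karaman}. An infinite Poisson field contains every finite pattern somewhere, up to small errors, so the question is how far the agent has to go. Travel is also the cost in the classical localization problem for polygons~\cite{dudek}. We measure it by the radius $L^*(R)$ of the smallest ball about the origin to which feedback can confine an agent that starts anywhere within distance $R$ of the origin. Because the system is unstable, confinement implies exponential recovery of the initial state.

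Our first contribution is a converse. While the volume of the uncertainty is large, no controller with moderate excursions can appreciably bias the readings, even though it knows the whole map. The field thus acts like a random tree code. Sahai and Mitter~\cite{sahai} used such codes to stabilize unstable systems, but their labels are drawn afresh at each time. Here one map is reused forever, and the controller can make its present hypotheses overlap the places that earlier hypotheses visited. We handle this dependence by coloring a graph whose out-degree grows only linearly with time. A related observation, that the rate of belief concentration can be a property of the map rather than of the route, appears in a different model in~\cite{gao}.

Our second contribution is a strategy that matches the converse for every controllable pair. The agent drifts until its hypotheses form a short list, and then steers that list to places in the map that shorten it further. Repeated list reduction with feedback is an idea from channel coding~\cite{ahlswede}. The final reductions use places where the landmarks happen to draw a Gray code~\cite{savage}, as in a position encoder.

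Section~\ref{sec:prelim} collects notation and facts about Poisson fields, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:estimate} analyzes how one reading changes the set of hypotheses. Section~\ref{sec:control} constructs the maneuvers that shorten a list. Section~\ref{sec:combine} proves the main theorems, and Section~\ref{sec:examples} evaluates them in examples.

In summary, for controllable, fully unstable linear systems in a Poisson field, we find the exact condition on instability, landmark density and map error under which global localization is possible with polynomial excursions. This setting differs from that of~\cite{ylm}, and our theorems do not contain theirs.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Norms are Euclidean, $\B(x,r)$ is the closed ball, $\omega_n=\vol\B(0,1)$, and $\oplus$ is the Minkowski sum. A \emph{unit cube} is a set $g+[-\frac12,\frac12)^n$ with $g\in\Z^n$. All eigenvalues of $A\in\R^{n\times n}$ have modulus greater than one. We write $\lambda$ for the largest modulus, and set
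\[
\Delta=|\det A|,\qquad
\kappa=\sup_{i\ge1}\max\bigl\{1,\ \|A^{-i}\|,\ \|(I-A^{-i})^{-1}\|\bigr\}.
\]
The constant $\kappa$ is finite because each $I-A^{-i}$ is invertible and $A^{-i}\to0$. Given \emph{offsets} $c_0,c_1,\dots\in\R^n$, we write $\varphi_j(x)=A^jx+c_j$.

The letter $C$ denotes positive constants that may change from line to line. They depend only on the model data $A,B,r,\mu,\nu$ and on fixed auxiliary parameters such as $\alpha$, $s$ and $\eta$.

Two consequences of instability will be used repeatedly. The first says that few trajectories return near their own past. It is the computation behind the ellipsoids of~\cite[Lemma~4.1]{ylm}. The second supplies many well-separated free trajectories.

\begin{proposition}\label{prop:return}
For any offsets, any $0\le j<k$ and any $D>0$, the set $\{\varphi_k(x):\|\varphi_k(x)-\varphi_j(x)\|\le D\}$ lies in a ball of radius $\kappa D$.
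\end{proposition}
\begin{proof}
See Appendix~\ref{app:return}.
\end{proof}

\begin{proposition}\label{prop:spacing}
For integers $b,J\ge1$ and any $\ell>0$, there are $c^1,\dots,c^J\in\B(0,5\kappa^2\ell Jb^2)$ such that the $Jb$ balls $\B(A^jc^i,\ell)$, with $0\le j<b$ and $1\le i\le J$, are pairwise disjoint.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:spacing}.
\end{proof}

\subsection{Poisson Landmark Fields}

\begin{definition}\label{def:field}
Fix an intensity $\nu>0$, a sensing radius $r>0$ and a map error $\mu\in[0,r)$. The \emph{map} is a homogeneous Poisson process $\Pi\subset\R^n$ of intensity $\nu$. A \emph{placement} assigns to each $p\in\Pi$ a landmark $m_p\in\B(p,\mu)$. The \emph{reading} at $x$ is $y(x)=1$ if $\|x-m_p\|\le r$ for some $p$, and $y(x)=0$ otherwise.
\end{definition}

Let $d(x)$ be the distance from $x$ to $\Pi$. For $|\sigma|\le(r-\mu)/2$, define the closed sets
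\[
E_0^\sigma=\{x:d(x)\ge r-\mu-\sigma\},\qquad E_1^\sigma=\{x:d(x)\le r+\mu+\sigma\}.
\]
For every placement, $y(x)=y$ implies $x\in E_y^0$. The parameter $\sigma$ provides slack, since $E_y^\sigma\oplus\B(0,s)\subseteq E_y^{\sigma+s}$. The event $x\in E_y^\sigma$ is determined by $\Pi\cap\B(x,2r)$, and its probability is
\[
q_0^\sigma=e^{-\nu\omega_n(r-\mu-\sigma)^n}\quad\text{for }y=0,\qquad
q_1^\sigma=1-e^{-\nu\omega_n(r+\mu+\sigma)^n}\quad\text{for }y=1.
\]
We write $q_y=q_y^0$ and
\begin{equation}\label{eq:q}
q=\max\{q_0,q_1\}.
\end{equation}
Since $q_0+q_1\ge1$, we have $\frac12\le q<1$.

The next proposition says that the field draws any prescribed picture with positive probability, up to a blur of width $2r$.

\begin{proposition}\label{prop:draw}
Let $U\subset\R^n$ be compact, let $G\subseteq\R^n$, and put $U^+=U\oplus\B(0,2r)$. There is an event, determined by $\Pi\cap U^+$ and of probability at least $e^{-C\vol U^+}$, on which the following holds. For every placement and every $x\in U$, there is $x'\in\B(x,2r)$ with $y(x)=\mathbf 1_G(x')$.
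\end{proposition}
\begin{proof}
See Appendix~\ref{app:draw}.
\end{proof}

\section{Problem Formulation}\label{sec:problem}

The agent evolves and senses according to
\begin{equation}\label{eq:system}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=y(x_k),
\end{equation}
where $(A,B)$ is controllable in $\bar n$ steps and all eigenvalues of $A$ lie outside the unit circle. These assumptions and Definition~\ref{def:field} are in force throughout.

The prior is $\B(0,R)$, where $R$ is a positive integer. A \emph{configuration} consists of an initial state $x_0\in\B(0,R)$ and a placement. The agent knows the model data, $R$ and $\Pi$, but not the configuration. The placement does not change with time, and we do not assume that $y_0=1$.

A \emph{strategy} chooses $u_k$ as a function of $y_0,\dots,y_k$, and may depend on $\Pi$ and $R$ in any way. Thus $x_k=A^kx_0+c_k$, where the offset $c_k$ is determined by $y_0,\dots,y_{k-1}$. The \emph{range} of a strategy is the supremum of $\|x_k\|$ over all times and all configurations. We study
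\[
L^*(R)=\text{the infimum of the range over all strategies},
\]
which depends on $\Pi$ and is nondecreasing in $R$.

Let $\hat X_0[k]$ be the set of initial states of all configurations that produce the observed $y_0,\dots,y_k$. This is the smallest valid set-based estimate. Two configurations with the same readings receive the same inputs, so a strategy of range $L$ satisfies
\begin{equation}\label{eq:decay}
\diam\hat X_0[k]\le 2L\,\|A^{-k}\|.
\end{equation}
Finite range therefore achieves the goal of~\cite{ylm}, which is exponential contraction of the initial-state estimate.

\begin{preview}
For almost every map, as $R\to\infty$,
\[
L^*(R)=
\begin{cases}
R^{\,1+\frac{n\ln\lambda}{\ln(1/(\Delta q))}+o(1)} & \text{if } \Delta<1/q,\\[2pt]
\exp(\Theta(R^n)) & \text{if } 1/q<\Delta<2,\\[2pt]
\infty & \text{if } \Delta>2.
\end{cases}
\]
\end{preview}

The last line is the usual data-rate bound. The first two lines are the new content.

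\section{State Estimation in a Landmark Field}\label{sec:estimate}

Fix a bounded Borel set $X$, offsets $c_j$, a binary word $w=w_0w_1\cdots$, and a slack $\sigma$. Define
\begin{equation}\label{eq:ZV}
Z_k=\{x\in X:\varphi_j(x)\in E^\sigma_{w_j}\text{ for all }j<k\},\qquad V_k=\Delta^k\vol Z_k .
\end{equation}
For $\sigma=0$, the set $Z_k$ contains all initial states in $X$ that are compatible with the first $k$ letters of $w$. The number $V_k$ is the volume of the corresponding set of current states.

One expects that $V_{k+1}\approx\Delta q^\sigma_{w_k}V_k$. Lemma~\ref{lem:step} proves this for fixed offsets, however they make the regions visited at different times overlap. Corollary~\ref{cor:uniform} makes the estimate uniform over offsets, as the lower bounds require. Corollary~\ref{cor:sieve} gives the form needed for the upper bounds.

\begin{lemma}\label{lem:step}
Let $X$, the offsets and $w$ be deterministic, and fix $\eta\in(0,1)$. For all $k\ge0$ and $t\ge1$, with probability at least $1-C(k+1)e^{-t}$,
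\begin{equation}\label{eq:step}
\bigl|V_{k+1}-\Delta q^\sigma_{w_k}V_k\bigr|\le\Delta\eta V_k+C(k+1)t .
\end{equation}
\end{lemma}

\begin{proof}
We cut the set of current states into unit cubes and sort them into $O(k+1)$ classes. Within a class, the new readings will be independent of each other and of the pasts of all cubes in the class. Splitting a dependent sum by a coloring is a standard device~\cite{janson}. Here we apply it to the relation between presents and pasts.

For $0\le j\le k$, let $f_j=\varphi_j\circ\varphi_k^{-1}$. This is an affine map with linear part $A^{j-k}$. Put $W=\varphi_k(Z_k)$, $E=E^\sigma_{w_k}$ and $\pi=q^\sigma_{w_k}$, so that
\[
V_k=\vol W,\qquad V_{k+1}=\Delta\vol(W\cap E).
\]
For each of the finitely many unit cubes $Q$ that meet $\varphi_k(X)$, let $Q_j=f_j(Q)\oplus\B(0,2r)$. Each $Q_j$ has diameter at most $D=\kappa\sqrt n+4r$. The set $W\cap Q$ is determined by the points of $\Pi$ in $Q_0\cup\dots\cup Q_{k-1}$, and $E\cap Q$ is determined by the points in $Q_k$.

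Discard $Q$ if $Q_k$ meets $Q_j$ for some $j<k$. In that case $\|z-f_j(z)\|\le2D$ for every $z\in Q$. By Proposition~\ref{prop:return}, at most $Ck$ cubes are discarded.

Among the remaining cubes, draw an arc from $Q$ to $Q'\ne Q$ if $Q'_k$ meets $Q_0\cup\dots\cup Q_k$. Since $Q'_k=Q'\oplus\B(0,2r)$, all out-degrees are bounded by an integer $M\le C(k+1)$. Every subgraph of the underlying undirected graph then has a vertex of degree at most $2M$. Hence the graph has a proper coloring with $2M+1$ colors. The coloring does not depend on $\Pi$.

Let $\mathcal I$ be a color class. The sets $Q_k$ with $Q\in\mathcal I$ are pairwise disjoint. They are also disjoint from every $Q'_j$ with $Q'\in\mathcal I$ and $j<k$. Condition on the points of $\Pi$ outside $\bigcup_{Q\in\mathcal I}Q_k$. This fixes the sets $W\cap Q$ for $Q\in\mathcal I$, and their volumes $v_Q\le1$. The variables $\xi_Q=\vol(W\cap Q\cap E)$ are then independent, take values in $[0,v_Q]$, and have mean $\pi v_Q$.

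Hoeffding's inequality~\cite{hoeffding} bounds the probability that $\sum\xi_Q$ deviates from its mean by more than $u$ by $2\exp(-2u^2/\sum v_Q^2)$. Since $v_Q^2\le v_Q$, with probability at least $1-2e^{-t}$,
\[
\Bigl|\sum_{Q\in\mathcal I}(\xi_Q-\pi v_Q)\Bigr|\le\Bigl(t\sum_{Q\in\mathcal I}v_Q\Bigr)^{1/2}.
\]
Sum over the classes, apply the Cauchy--Schwarz inequality, and add the discarded cubes. With probability at least $1-2(2M+1)e^{-t}$, this gives
\[
|\vol(W\cap E)-\pi V_k|\le\sqrt{(2M+1)tV_k}+Ck\le\eta V_k+\frac{(2M+1)t}{4\eta}+Ck .
\]
Multiplying by $\Delta$ yields~\eqref{eq:step}.
\end{proof}

\begin{remark}
The bound on the number of discarded cubes fails for $A=I$, where all hypotheses can return to their earlier positions at once. Under our assumptions, only a bounded volume of them can do so for each pair of times.
\end{remark}

A strategy chooses its offsets after seeing the map, so we need a union bound over offsets. Fix $s>0$ and let $\mathcal G=(s/\sqrt n)\Z^n$. Every point of $\R^n$ is within distance $s$ of $\mathcal G$. Call offsets $c_0,\dots,c_k\in\mathcal G$ \emph{$(R,N)$-admissible} if
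\[
\|c_j\|\le e^{N(j+1)}+\|A\|^jR+s\qquad\text{for }0\le j\le k .
\]
If a trajectory from $\B(0,R)$ satisfies $\|x_j\|\le e^{N(j+1)}$ for $j\le k$, then rounding its offsets to $\mathcal G$ gives an admissible sequence.

\begin{corollary}\label{cor:uniform}
Fix $\sigma$, $s$ and $\eta$. To each $R$ and each finite sequence of offsets, assign a deterministic family of at most $2n$ bounded Borel sets. Almost surely, for all large $R$,
\begin{equation}\label{eq:uniform}
\bigl|V_{k+1}-\Delta q^\sigma_{w_k}V_k\bigr|\le\Delta\eta V_k+CN(k+1)^3
\end{equation}
holds for all integers $N\ge\ln R$ and $k\ge0$, all words $w$, all $(R,N)$-admissible $c_0,\dots,c_k$, and every set $X$ in the assigned family.
\end{corollary}

\begin{proof}
Let $R\ge3$. Since $R\le e^N$, for given $R$, $N$ and $k$ there are at most $\exp(CN(k+1)^2)$ choices of offsets, of $w_0,\dots,w_k$, and of $X$. Apply Lemma~\ref{lem:step} to each, with $t=C'N(k+1)^2$. For a large constant $C'$, the failure probabilities summed over these choices and over $k$ are at most $e^{-3N}$. Their sum over $N\ge\ln R$ is at most $2R^{-3}$. The Borel--Cantelli lemma completes the proof.
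\end{proof}

For the upper bounds we must cover the hypotheses, and not only bound their volume. Let $0<s\le(r-\mu)/2$. Build $Z_T$ from $X$ with slack $0$. Build $Z_T^+$ from $X\oplus\B(0,1)$ with slack $s$, using the same word and offsets. Since $\|A^{-i}\|\le\kappa$, the set $A^TZ_T^+$ contains the ball of radius $\min\{s,1\}/\kappa$ about each point of $A^TZ_T$. Choose one such point in each unit cube that $A^TZ_T$ meets. The resulting balls have bounded overlap, so
\begin{equation}\label{eq:cover}
\#\{\text{unit cubes that meet }A^TZ_T\}\le C\Delta^T\vol Z_T^+ .
\end{equation}
Here and below, $A^T$ is the $T$th power of $A$.

\begin{corollary}\label{cor:sieve}
Suppose $\Delta q<\alpha<1$. Let a compact set $X$ and the offsets be deterministic. Let $V\ge\max\{3,\vol(X\oplus\B(0,1))\}$ and $T=\lceil\ln V/\ln(1/\alpha)\rceil$. With probability at least $1-V^{-2}$, for every $w\in\{0,1\}^T$, the set $A^TZ_T$ with slack $0$ meets at most $C\ln^2V$ unit cubes.
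\end{corollary}

\begin{proof}
Choose $s,\eta>0$ such that $\Delta(q_y^s+\eta)\le\alpha$ for $y=0,1$. Apply Lemma~\ref{lem:step} to $X\oplus\B(0,1)$ with slack $s$ and $t=C'\ln V$, for every word of length at most $T$. For large $C'$, the total failure probability is at most $2^{T+1}CTe^{-t}\le V^{-2}$. Outside that event, $V_{k+1}\le\alpha V_k+C\ln^2V$ for all $k<T$ and all words. Hence
\[
\Delta^T\vol Z_T^+=V_T\le\alpha^TV+\frac{C\ln^2V}{1-\alpha}\le C\ln^2V ,
\]
and~\eqref{eq:cover} applies.
\end{proof}

\section{Localizing Control Synthesis}\label{sec:control}

When $\Delta q<1$, drifting leaves a short list of hypotheses. We now show how feedback reduces a list to a single entry and keeps it that way. This part needs only $\Delta<2$.

\begin{definition}[Lists and passes]\label{def:pass}
A \emph{list} is a finite nonempty set $\Gamma\subset\Z^n$. Write $\Gamma_\rho=\Gamma\oplus\B(0,\rho)$ and $\|\Gamma\|=\max_{g\in\Gamma}\|g\|$. The agent \emph{holds $\Gamma$ with radius $\rho$ and center $\hat c$} at time $k$ if it knows that $x_k=\hat c+z$ for some $z\in\Gamma_\rho$.

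A \emph{pass of length $b$ from the site $c\in\R^n$} consists of the $\bar n$ inputs of least norm that steer $\hat c$ to $c$, followed by $b$ zero inputs. It gives
\[
x_{k+\bar n+j}=\psi_j(z):=A^j(c+A^{\bar n}z),\qquad 0\le j\le b .
\]
The pass uses the readings at $j=0,\dots,b-1$. Its \emph{footprints} are the $b$ sets $\psi_j(\Gamma_\rho)\oplus\B(0,2r)$ with $0\le j<b$.
\end{definition}

The steering inputs are linear in $(\hat c,c)$. Every state during the pass therefore has norm at most
\begin{equation}\label{eq:passbound}
C\|A\|^b\bigl(\|\hat c\|+\|c\|+\|\Gamma\|+\rho\bigr).
\end{equation}

\begin{lemma}[Rulers]\label{lem:ruler}
Suppose $\Delta<2$. There are constants $b_0\ge1$ and $\rho_0\ge\sqrt n$ with the following property. Let $\rho\ge\rho_0$, let $\Gamma$ be a list, and let $c$ be a site whose pass of length $b_0$ has pairwise disjoint footprints. Then there is an event, determined by the points of $\Pi$ in the footprints and of probability at least $\exp(-C|\Gamma|\rho^n)$, on which the following holds for every placement. An agent that holds $\Gamma$ with radius $\rho$ before the pass holds, after the pass, a list $\Gamma'$ with radius $\rho$ and center $A^{b_0}c$, where
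\[
|\Gamma'|\le\max\{|\Gamma|-1,1\},\qquad\|\Gamma'\|\le C(\|\Gamma\|+\rho).
\]
On this event we call $c$ a \emph{ruler for $\Gamma$}.
\end{lemma}

\begin{proof}
We design one question about $z$ for each reading, and ask the field to draw these questions on the footprints. Most of them undo the expansion within each ball of $\Gamma_\rho$. One further question removes a ball.

\emph{The questions.} For a length $b$, let $F=A^{\bar n+b}$ have singular values $\sigma_i$ and left singular vectors $v_i$. Put $\xi_i(z)=\langle v_i,Fz\rangle$, so that $|\xi_i(z)-\xi_i(z')|\le\sigma_i\|z-z'\|$. Set
\[
h=\frac{\rho}{4\sqrt n},\qquad b_i=\bigl\lceil\log_2(40\sqrt n\,\sigma_i+2)\bigr\rceil\quad(1\le i\le n).
\]
Then
\begin{equation}\label{eq:period}
2^{b_i}h\ge10\sigma_i\rho+2h .
\end{equation}
We have $\sigma_i\ge1/\kappa$ and $\prod_i\sigma_i=\Delta^{\bar n+b}$. Hence $\sum_{i=1}^n b_i\le(\bar n+b)\log_2\Delta+C$, with $C$ independent of $b$. Since $\Delta<2$, we can fix $b=b_0$ such that $\sum_{i=1}^n b_i\le b_0-1$. Then fix $\rho_0>\max\{\sqrt n,\,16\sqrt n\,\kappa r\|F\|\}$.

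A cyclic Gray code is a bijection from $\Z/2^{b_i}\Z$ to $\{0,1\}^{b_i}$ under which consecutive residues have codewords that differ in exactly one position. Such codes exist for all lengths~\cite{savage}. For each $i$ and each of the $b_i$ positions, take as a question the set of $z$ for which the codeword of $\lfloor\xi_i(z)/h\rfloor$ has a $1$ in that position.

If $\Gamma$ contains points $g,g'$ with $\|g-g'\|>4\rho$, choose one such pair and add the question $\{z:\|z-g\|\le\|z-g'\|\}$. Pad with empty sets to obtain questions $G_0,\dots,G_{b_0-1}$.

\emph{The event.} Apply Proposition~\ref{prop:draw} with $U=\psi_j(\Gamma_\rho)$ and $G=\psi_j(G_j)$, for each $j<b_0$. The footprints are disjoint, and each has volume at most $C|\Gamma|\rho^n$. So all $b_0$ events occur together with probability at least $\exp(-C|\Gamma|\rho^n)$. When they do, the $j$th reading equals $\mathbf 1_{G_j}(z_j)$ for some $z_j$ satisfying
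\begin{equation}\label{eq:blur}
\|z_j-z\|\le2\kappa r<\rho,\qquad|\xi_i(z_j)-\xi_i(z)|\le2\kappa r\|F\|<h/2 .
\end{equation}

\emph{Decoding.} The interval $(\xi_i(z)-h/2,\,\xi_i(z)+h/2)$ meets at most two of the cells $[lh,(l+1)h)$, and they are adjacent. Their codewords differ in one position. By~\eqref{eq:blur}, the $b_i$ readings for coordinate $i$ therefore form the codeword of a cell that meets this interval. The midpoint of that cell is at distance less than $h$ from $\xi_i(z)$.

Suppose that $z,z'\in\Gamma_\rho$ can produce the same readings, possibly under different placements, and that $\|z-z'\|\le10\rho$. Then $\xi_i(z)-\xi_i(z')$ is at distance less than $2h$ from a multiple of $2^{b_i}h$. By~\eqref{eq:period}, that multiple is zero. Hence $\|F(z-z')\|<2\sqrt n\,h=\rho/2$.

Consequently, $F$ maps the compatible points of any ball of radius $5\rho$ into a set of diameter at most $\rho/2$. Since $\rho\ge\sqrt n$, that set lies in one ball of radius $\rho$ with an integer center. The state at the end of the pass is $A^{b_0}c+Fz$.

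If $\diam\Gamma\le4\rho$, then $\Gamma_\rho$ lies in one ball of radius $5\rho$, and the new list has one entry. Otherwise, by~\eqref{eq:blur}, the extra question has answer $1$ on $\B(g,\rho)$ and answer $0$ on $\B(g',\rho)$. One of these two balls is excluded, and each remaining ball contributes at most one entry. In both cases the entries lie within distance $\rho$ of $F\Gamma_\rho$, which bounds $\|\Gamma'\|$.
\end{proof}

A list with one entry can be replaced by $\{0\}$ by shifting the center. A ruler $c_*$ for $\{0\}$ can therefore be used again and again. By~\eqref{eq:passbound}, from the end of the first such pass onward,
\begin{equation}\label{eq:home}
\|x_k\|\le C(\|c_*\|+\rho).
\end{equation}

\subsection{Finding Good Sites}

The list that the agent holds depends on the map. We avoid this dependence by finding good sites for all short lists at once.

\begin{corollary}\label{cor:sites}
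Let $b,J,K\ge1$ be integers and let $\Lambda,\rho\ge1$. There are $J$ deterministic sites of norm at most $CJb^2\|A\|^b(\Lambda+\rho)$ such that, for each list $\Gamma\subset\B(0,\Lambda)$, the $Jb$ footprints of their passes of length $b$ are pairwise disjoint.

Suppose further that, for each such list with $|\Gamma|\le K$, each site is \emph{good for $\Gamma$} on an event that has probability at least $\varpi$ and is determined by the points of $\Pi$ in its footprints. Then, with probability at least $1-(2\Lambda+1)^{nK}e^{-\varpi J}$, every such list has a good site.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:sites}.
\end{proof}

\section{Putting It All Together}\label{sec:combine}

Algorithm~\ref{alg:main} combines these maneuvers when $\Delta q<1$. A \emph{sieve} is a site at which the conclusion of Corollary~\ref{cor:sieve} holds for the current list. The lengths $T_1,T_2$ and the candidate sites are specified in the proof of Theorem~\ref{thm:main}.

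\begin{algorithm}[h]
\caption{\textsc{GlobalLocalize}$(\Pi,R)$}\label{alg:main}
Apply $u=0$ for $T_1$ steps, and let $\Gamma$ be the centers of the unit cubes that meet $A^{T_1}Z_{T_1}$\;
Make a pass of length $T_2$ from a sieve for $\Gamma$, and update $\Gamma$ in the same way\;
\lWhile{$|\Gamma|>1$}{make a pass from a ruler for $\Gamma$, and update $\Gamma$}
Forever: shift the center so that $\Gamma=\{0\}$, and make a pass from a fixed ruler $c_*$ for $\{0\}$\;
\end{algorithm}

We first prove the lemma behind the worst-case lower bounds. Choose $y^*$ with $q_{y^*}=q$. The lemma says that widely separated initial states keep producing the reading $y^*$, whatever the controller does. Let $e_1,\dots,e_n$ be the standard basis. The \emph{test balls} are the $2n$ balls $\B\bigl(\pm\frac R2e_i,\frac{R}{4\sqrt n}\bigr)$, which all lie in the prior.

\begin{lemma}[Persistent ambiguity]\label{lem:ambiguity}
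Fix $0<\alpha<\Delta q$. There is a constant $C_\alpha$ such that, almost surely, the following holds for all large $R$. Let an integer $N\ge\ln R$ and $T\in\{1,2,\dots,\infty\}$ satisfy
\begin{equation}\label{eq:budget}
C_\alpha N\sum_{0\le j<T}(j+1)^3\alpha^{-j}\le R^n .
\end{equation}
Consider any strategy that guarantees $\|x_k\|\le e^{N(k+1)}$ for all $k$ and all configurations. Then each test ball contains the initial state of a configuration with $y_j=y^*$ for all $j<T$.
\end{lemma}

\begin{proof}
We follow the initial states that are compatible with $y^*$ with some room to spare and that never approach the same landmark twice. We show that a fixed placement realizes each of them, and then that their volume stays positive.

Choose $0<s\le(r-\mu)/4$ and $\eta\in(0,1)$ such that $\Delta(q_{y^*}^{-2s}-\eta)\ge\alpha$. For a test ball $X$ and offsets $c_0,\dots,c_k$, define
\[
X_k=\{x\in X:\|\varphi_i(x)-\varphi_j(x)\|\ge5r\text{ for all }0\le j<i\le k\}.
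\]
We work on the event of Corollary~\ref{cor:uniform} for these $2n$ sets, with $\sigma=-2s$.

Feed the constant word $y^*y^*\cdots$ to the strategy. Let $\bar c_j$ be the resulting offsets, and choose $c_j\in\mathcal G$ within distance $s$ of $\bar c_j$. With $\varphi_j$ defined by the rounded offsets $c_j$, put
\[
Y_k=\{x\in X_k:\varphi_j(x)\in E_{y^*}^{-2s}\text{ for all }j<k\},\qquad W_k=\Delta^k\vol Y_k .
\]
The sets $Y_k$ are compact and decreasing. Let $Y_\infty$ be their intersection.

\emph{Realization.} Let $x\in Y_k$, where $k=\infty$ is allowed. The points $x_j=A^jx+\bar c_j$ with $j<k$ lie in $E_{y^*}^{-s}$ and are more than $4r$ apart. Each $p\in\Pi$ is therefore within $2r$ of at most one of them. If there is no such $x_j$, put $m_p=p$. Otherwise place $m_p$ as follows.
\begin{itemize}
\item If $y^*=1$, let $m_p$ be the point of $\B(p,\mu)$ nearest to $x_j$. Since $d(x_j)\le r+\mu$, this gives $y(x_j)=1$.
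\item If $y^*=0$, let $m_p$ be the point of $\B(p,\mu)$ farthest from $x_j$. Since $d(x_j)\ge r-\mu+s$, its distance from $x_j$ exceeds $r$. All landmarks whose nominal positions are farther than $2r$ from $x_j$ stay at distance more than $2r-\mu>r$. This gives $y(x_j)=0$.
\end{itemize}
By induction on $j$, the closed loop from $x$ with this placement visits the points $x_j$ and reads $y^*$ at all times $j<k$. In particular, if $k$ is finite and $Y_k\ne\emptyset$, then $c_0,\dots,c_k$ are $(R,N)$-admissible.

\emph{Survival.} Suppose that $Y_k\ne\emptyset$. Applying~\eqref{eq:uniform} to the set $X_k$ gives
\[
\Delta^{k+1}\vol\{x\in Y_k:\varphi_k(x)\in E_{y^*}^{-2s}\}\ge\alpha W_k-CN(k+1)^3 .
\]
By Proposition~\ref{prop:return}, $\varphi_{k+1}(X_k\setminus X_{k+1})$ lies in $k+1$ balls of radius $5\kappa r$. Hence $W_{k+1}\ge\alpha W_k-CN(k+1)^3$. Since $W_0=\omega_n(R/(4\sqrt n))^n$, induction gives
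\[
\alpha^{-k}W_k\ge W_0-CN\sum_{j<k}(j+1)^3\alpha^{-j-1}>0
\]
for all finite $k\le T$, provided that $C_\alpha$ in~\eqref{eq:budget} is large enough. Thus $Y_T\ne\emptyset$, where for $T=\infty$ we use compactness.
\end{proof}

\begin{theorem}\label{thm:main}
Consider the system~\eqref{eq:system}, with $(A,B)$ controllable and all eigenvalues of $A$ outside the unit circle. Let the landmarks be as in Definition~\ref{def:field}, with $0\le\mu<r$, and let $q$ be given by~\eqref{eq:q}. The following statements hold for almost every map $\Pi$.
\begin{enumerate}
\item[(a)] Suppose $\Delta q<1$, and put $\tau=n/\ln(1/(\Delta q))$. Then
\[
\lim_{R\to\infty}\frac{\ln L^*(R)}{\ln R}=1+\tau\ln\lambda .
\]
There is a finite $L_\Pi$, independent of $R$, such that for every $\varepsilon>0$ and all large $R$, some strategy of range at most $R^{1+\tau\ln\lambda+\varepsilon}$ guarantees
\[
\|x_k\|\le L_\Pi\quad\text{and}\quad\diam\hat X_0[k]\le2L_\Pi\|A^{-k}\|\qquad\text{for all }k\ge(\tau+\varepsilon)\ln R .
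\]
Conversely, for any family of strategies of range at most $\exp(R^{o(1)})$ and all large $R$, some configuration has $\diam\hat X_0[k]\ge R/2$ for all $k\le(\tau-\varepsilon)\ln R$.
\item[(b)] If $\Delta q=1$, then $\ln L^*(R)/\ln R\to\infty$.
\item[(c)] If $\Delta q>1$, then $L^*(R)\ge\exp(R^n/C)$ for all large $R$. Moreover, any strategy that guarantees $\|x_k\|\le\exp((k+1)R^n/C)$ for all $k$ has a configuration with $\diam\hat X_0[k]\ge R/2$ for all $k$.
\item[(d)] If $\Delta<2$, then $L^*(R)\le\exp(CR^n)$ for all large $R$. If $\Delta>2$, then $L^*(R)=\infty$.
\end{enumerate}
In particular, $L^*(R)$ is bounded by a polynomial in $R$ if and only if $\Delta q<1$.
\end{theorem}

\begin{proof}
The upper bounds come from Sections~\ref{sec:estimate} and~\ref{sec:control}, and the lower bounds from Lemma~\ref{lem:ambiguity}.

\emph{Upper bounds in (a).} Since $q\ge\frac12$, we have $\Delta<2$. All lists will have radius $\rho=\rho_0$. Apply Lemma~\ref{lem:ruler} and Corollary~\ref{cor:sites} with $\Lambda=K=1$, and let $J\to\infty$. This shows that almost surely there is a ruler $c_*$ for $\{0\}$. Let $L_\Pi$ be the right side of~\eqref{eq:home}.

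Fix $\varepsilon'>0$, and choose $\alpha\in(\Delta q,1)$ such that $\tau_\alpha:=n/\ln(1/\alpha)<\tau+\varepsilon'$. Put $\Lambda=R^{1+(\tau+\varepsilon')\ln\lambda}$.

For Line~1 of Algorithm~\ref{alg:main}, use Corollary~\ref{cor:sieve} with $X=\B(0,R)$, zero offsets and $V=\vol\B(0,R+1)$. It gives $T_1=\tau_\alpha\ln R+O(1)$. Except with probability $O(R^{-2})$, every word leaves a list of at most $K_1=O(\ln^2R)$ entries.

For Line~2, consider a list $\Gamma$ with $|\Gamma|\le K_1$ and a site $c$. Use Corollary~\ref{cor:sieve} with $X=A^{\bar n}\Gamma_\rho$, offsets $A^jc$, and $V=CK_1$. It gives a length $T_2=O(\ln\ln R)$ and a bound $K_2=O((\ln\ln R)^2)$. Call $c$ a sieve for $\Gamma$ if $A^{T_2}Z_{T_2}$ meets at most $K_2$ unit cubes for every word. This event has probability at least $\frac12$ and is determined by the points of $\Pi$ in the footprints.

For Line~3, a site with disjoint footprints is a ruler for a given list of at most $K_2$ entries with probability at least $e^{-CK_2}$. We enlarge this $C$ so that $e^{-CK_2}\le\frac12$.

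Now apply Corollary~\ref{cor:sites} once for sieves and once for rulers, with
\[
J=\lceil e^{CK_2}\ln^4R\rceil=R^{o(1)} .
\]
Each failure probability is at most $\exp(O(\ln^3R)-\ln^4R)$. By the Borel--Cantelli lemma, almost surely no failure occurs in Line~1 or here once $R$ is large. Every list in $\B(0,\Lambda)$ of the relevant size then has a sieve, or a ruler, of norm at most $\Lambda R^{o(1)}$.

It remains to follow the run. By Gelfand's formula, the states in Line~1 and the first list have norm at most $R^{1+\tau_\alpha\ln\lambda+o(1)}$. Line~2 multiplies $\|\Gamma\|+\rho$ by at most $C\|A\|^{T_2}$. Line~3 makes at most $K_2$ passes, and each multiplies it by at most $C$. The total factor is $R^{o(1)}$, so all lists do lie in $\B(0,\Lambda)$.

By~\eqref{eq:passbound}, the range is at most $\Lambda R^{o(1)}$. The first pass of Line~4 ends by time $T_1+O(T_2+K_2)\le(\tau+\varepsilon')\ln R$. From then on $\|x_k\|\le L_\Pi$, and the bound on $\hat X_0[k]$ follows as in~\eqref{eq:decay}. Since $\varepsilon'$ is arbitrary, this proves the upper bounds.

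\emph{Lower bounds in (a) and (b).} Suppose $\Delta q\le1$, and set $\tau=\infty$ if $\Delta q=1$. Fix $0<\tau'<\tau$, and choose $\alpha<\Delta q$ with $\tau'\ln(1/\alpha)<n$. Consider strategies of range $L\le\exp(R^{o(1)})$, and note that $L\ge R$. Put $N=\lceil\ln L\rceil$ and $T=\lfloor\tau'\ln R\rfloor$. The left side of~\eqref{eq:budget} is at most $R^{\tau'\ln(1/\alpha)+o(1)}$, so~\eqref{eq:budget} holds for large $R$.

Choose $i$ with $\|A^Te_i\|\ge\|A^T\|/\sqrt n$. Lemma~\ref{lem:ambiguity} gives two configurations with the same first $T$ readings, whose initial states $x,x'$ lie in the test balls centered at $\pm\frac R2e_i$. We have $\|x-x'\|\ge R/2$, which gives the lower bound on the time. The two runs receive the same inputs $u_0,\dots,u_{T-1}$, so
\[
2L\ge\|A^T(x-x')\|\ge\frac{R\|A^T\|}{\sqrt n}-\frac{R\|A^T\|}{2\sqrt n}\ge\frac{R\lambda^T}{2\sqrt n}.
\]
This applies in particular to all strategies of range at most $\exp(\ln^2R)$, and larger ranges exceed every polynomial. Hence $\liminf\ln L^*(R)/\ln R\ge1+\tau'\ln\lambda$. Now let $\tau'\uparrow\tau$.

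\emph{Part (c).} Choose $1<\alpha<\Delta q$. The series in~\eqref{eq:budget} converges, so we may take $T=\infty$ and $N=\lceil R^n/C\rceil$ for a large constant $C$. Lemma~\ref{lem:ambiguity} gives two configurations with identical readings forever and initial states at least $R/2$ apart. This proves the second claim. The difference $A^k(x-x')$ of their states is unbounded, so the strategy has infinite range. In particular, no strategy has range at most $e^N$.

\emph{Part (d).} Let $\Delta<2$ and $R\ge\rho_0$. At time $0$ the agent holds $\{0\}$ with radius $\rho=R$ and center $0$. Apply Lemma~\ref{lem:ruler} and Corollary~\ref{cor:sites} with $\Lambda=K=1$ and $J=\lceil Re^{CR^n}\rceil$. The failure probability is at most $3^ne^{-R}$, which is summable. So almost surely, for large $R$, there is a ruler for $\{0\}$ with radius $R$ and norm at most $e^{CR^n}$. Repeating its pass forever gives range at most $e^{CR^n}$.

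Finally, let $\Delta>2$. Fix a placement and a strategy of finite range $L$. The initial states that produce a given word of length $k$ have volume at most $\Delta^{-k}\vol\B(0,L)$. Hence $R^n\le(2/\Delta)^kL^n$ for all $k$, which is impossible.
\end{proof}

Solving $\Delta q<1$ for the intensity gives an exact trade-off between instability and map error.

\begin{corollary}\label{cor:density}
Under the assumptions of Theorem~\ref{thm:main}, $L^*(R)$ is almost surely polynomially bounded if and only if
\begin{equation}\label{eq:window}
\frac{\ln\Delta}{\omega_n(r-\mu)^n}<\nu<\frac{\ln\bigl(\Delta/(\Delta-1)\bigr)}{\omega_n(r+\mu)^n}.
\end{equation}
Such an intensity exists if and only if $\Delta^{-1}+\Delta^{-\zeta}>1$, where $\zeta=\bigl(\frac{r+\mu}{r-\mu}\bigr)^n$. For an exact map, $\mu=0$, this condition is $\Delta<2$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:density}.
\end{proof}

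Thus an exactly known field that covers half of space attains the data-rate threshold, from every bounded prior and for every controllable input matrix.

When $\mu=0$ we have $q_0+q_1=1$, and the condition $\Delta q<1$ compares $\ln\Delta$ with the min-entropy $-\ln q$ of one reading. The lower bound came from a constant word, which few initial states produce. If a vanishing fraction of the prior may be lost, the relevant quantity is instead the Shannon entropy
\[
H=-q_0\ln q_0-q_1\ln q_1 .
\]

\begin{theorem}\label{thm:shannon}
Keep the assumptions of Theorem~\ref{thm:main}, and let $\mu=0$.
\begin{enumerate}
\item[(a)] Suppose $\ln\Delta<H$. Let $x_0$ be uniform on $\B(0,R)$ and independent of $\Pi$. There are a constant $\beta$ and strategies such that, with probability tending to one over $(x_0,\Pi)$ as $R\to\infty$,
\[
\|x_k\|\le R^\beta\quad\text{and}\quad\diam\hat X_0[k]\le2R^\beta\|A^{-k}\|\qquad\text{for all }k .
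\]
\item[(b)] Suppose $\ln\Delta>H$. There is $\theta>0$ such that the following holds almost surely for all large $R$. For every strategy and every $L\ge R$, the initial states whose trajectories stay in $\B(0,L)$ fill a fraction at most $C(\ln L/R^n)^\theta$ of the prior.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (a).} We show that one long pass usually leaves a very short list, and then finish with rulers.

Let $T=\lceil C_0\ln R\rceil$, with $C_0$ chosen below. Make a pass of length $T$ for the list $\{0\}$ with radius $R+\kappa$. By Corollary~\ref{cor:sites} with $J=1$, we can use a deterministic site of norm $R^{O(1)}$ whose footprints are disjoint.

Fix $x_0=z$. The readings $w_0,\dots,w_{T-1}$ of the pass are independent, with $\Prob(w_j=y)=q_y$. Put $\chi_j=\Delta q^s_{w_j}$. Since $\ln\Delta<H$, we can fix $s>0$ so small that $\mathbb E\ln\chi_j<0$. Let
\[
Z^+=\{z'\in\B(0,R+\kappa):\psi_j(z')\in E^s_{w_j}\text{ for all }j<T\}.
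\]

For $z'\in\B(0,R+\kappa)$, let $i$ be the last time $j<T$ at which $\|\psi_j(z')-\psi_j(z)\|\le4r$, and let $i=-1$ if there is none. The balls $\B(\psi_j(z'),2r)$ with $i<j<T$ are disjoint from each other. They are also disjoint from all the balls $\B(\psi_{j'}(z),2r)$, whose points determine $w$. Hence
\[
\Prob(z'\in Z^+\mid w)\le\prod_{i<j<T}q^s_{w_j}.
\]
The points $z'$ with a given $i\ge0$ have volume at most $C\Delta^{-i}$. Integrating over $z'$ gives
\[
\mathbb E\bigl[\Delta^T\vol Z^+\bigm|w\bigr]\le CR^n\prod_{j<T}\chi_j+C\sum_{i=0}^{T-1}\ \prod_{i<j<T}\chi_j .
\]

The law of the right side does not depend on $z$. By the law of large numbers, its first term tends to zero in probability if $C_0$ is large. After reversing time, the sum in the second term is a partial sum of $\sum_{l\ge0}\chi_0\cdots\chi_{l-1}$, and this series converges almost surely. By Markov's inequality conditional on $w$, we obtain $\Delta^T\vol Z^+\le\ln\ln R$ with probability tending to one.

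Apply~\eqref{eq:cover} with $X=A^{\bar n}\B(0,R)$, noting that $X\oplus\B(0,1)\subseteq A^{\bar n}\B(0,R+\kappa)$. The agent then holds a list of $O(\ln\ln R)$ entries, with radius $\rho_0$ and norm $R^{O(1)}$.

Since $H\le\ln2$, we have $\Delta<2$. This is all that Lines~3 and~4 of Algorithm~\ref{alg:main} require, and their analysis was uniform over lists. With probability tending to one, they keep the agent in a ball $\B(0,R^\beta)$ forever. They do so for every initial state that produces the same word $w$, which also gives the bound on $\hat X_0[k]$.

\emph{Part (b).} We separate the words that make the uncertainty unusually small from all the others. The former have little total volume. The latter are too few to confine a set of positive volume.

The function $\theta\mapsto\ln(q_0^{1-\theta}+q_1^{1-\theta})-\theta\ln\Delta$ vanishes at $0$ and has derivative $H-\ln\Delta<0$ there. We can therefore choose $\theta\in(0,1)$, then $\gamma>1$, and then $s,\eta>0$, so that the numbers $\pi_y=q_y^s+\eta$ satisfy
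\[
\vartheta:=(\gamma/\Delta)^\theta\bigl(\pi_0^{1-\theta}+\pi_1^{1-\theta}\bigr)<1,\qquad\pi_0+\pi_1<\gamma .
\]
We work on the event of Corollary~\ref{cor:uniform} with $\sigma=s$ and $X=\B(0,R)$. Put $N=\lceil\ln L\rceil$ and $V_0=\vol\B(0,R)$. We may assume that $N\le V_0$, since otherwise the claim is trivial.

For a word $w$ of length $k$, let $S(w)$ be the set of initial states that produce $w$ and stay in $\B(0,L)$ forever. Define
\[
\pi(w)=\prod_{i<k}\pi_{w_i},\qquad U_j=V_0\Delta^j\prod_{i<j}\pi_{w_i}\quad(0\le j\le k).
\]
If $S(w)\ne\emptyset$, the offsets along $w$ round to an admissible sequence. With these rounded offsets and slack $s$, we have $S(w)\subseteq Z_k$. By~\eqref{eq:uniform}, $V_{j+1}\le\Delta\pi_{w_j}V_j+CN(j+1)^3$ for $j<k$. Dividing by $U_{j+1}$ and summing gives
\begin{equation}\label{eq:Sw}
\vol S(w)\le\Delta^{-k}V_k\le V_0\,\pi(w)\Bigl(1+CN\sum_{j=1}^k\frac{j^3}{U_j}\Bigr).
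\end{equation}

Call $w$ \emph{lucky} if $U_k<N\gamma^k$ and $U_j\ge N\gamma^j$ for all $j<k$. A lucky word has $k\ge1$ and $U_k\ge N\gamma^k/C$, so the bracket in~\eqref{eq:Sw} is bounded by a constant. Hence
\[
\vol S(w)\le CV_0\,\pi(w)\Bigl(\frac{N\gamma^k}{U_k}\Bigr)^\theta
=CV_0\Bigl(\frac N{V_0}\Bigr)^\theta\Bigl(\frac\gamma\Delta\Bigr)^{k\theta}\pi(w)^{1-\theta}.
\]
The sum over all lucky words of all lengths is at most $CV_0(N/V_0)^\theta\sum_k\vartheta^k$.

If $w$ has length $k$ and none of its prefixes, including $w$ itself, is lucky, then $U_k\ge N\gamma^k$. Since $w$ determines $c_k$,
\[
\vol S(w)\le\Delta^{-k}\vol\B(0,L)\le\frac{V_0\,\pi(w)}{N\gamma^k}\vol\B(0,L).
\]
The sum over these words is at most $(V_0/N)\bigl((\pi_0+\pi_1)/\gamma\bigr)^k\vol\B(0,L)$, which tends to zero as $k\to\infty$. The confined fraction is therefore at most $C(N/V_0)^\theta$, as claimed.
\end{proof}

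For $\mu=0$ and $e^H<\Delta<2$, Theorems~\ref{thm:main}(d) and~\ref{thm:shannon}(b) show that confining any fixed positive fraction of the prior needs radius $\exp(\Theta(R^n))$, just as confining all of it does.

\section{Numerical Examples}\label{sec:examples}

The numbers in this section are evaluations of the formulas above, not simulations.

Take $n=2$ and $r=2$, as in the experiments of~\cite{ylm}. Take $\mu=1/\sqrt2$, the radius of the disk circumscribed about their unit-square landmark prior. Then $\zeta\approx4.38$, and Corollary~\ref{cor:density} allows polynomial range at a suitable intensity exactly when $\Delta$ is below a critical value of about $1.356$.

If both eigenvalues have modulus $1.1$, then $\Delta=1.21$, and~\eqref{eq:window} becomes approximately $0.0363<\nu<0.0761$. The best intensity is $\nu\approx0.058$. It gives a localization time of about $17.5\ln R$ and a range exponent of about $2.67$. Strictly below or above the window, the range is $\exp(\Theta(R^2))$. Too many landmarks are as harmful as too few.

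\paragraph{The Cost of a Guarantee.}
For an exact map, the table shows the critical value of $\Delta$ for polynomial range, as a function of the fraction $q_1$ of space that the sensing balls cover.

\begin{center}
\begin{tabular}{lcccc}
\hline
covered fraction $q_1$ & $0.01$ & $0.1$ & $0.25$ & $0.5$\\
\hline
every initial state ($1/q$) & $1.010$ & $1.111$ & $1.333$ & $2$\\
most initial states ($e^H$) & $1.058$ & $1.384$ & $1.755$ & $2$\\
\hline
\end{tabular}
\end{center}

As $q_1\to0$, the critical value of $\ln\Delta$ is asymptotic to $q_1$ in the first row and to $q_1\ln(1/q_1)$ in the second.

\section{Conclusion}

We have determined when a controllable, fully unstable linear agent with one proximity bit can localize itself globally, with polynomial excursions, in a Poisson field of identical landmarks whose positions are known to within $\mu<r$. For a worst-case guarantee, the condition is $q|\det A|<1$. The threshold, the range exponent and the leading term of the localization time do not depend on the input matrix. With an exact map and a vanishing failure probability, the Shannon entropy of a reading replaces its min-entropy.

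Three boundary cases remain open: the precise growth of $L^*$ when $\Delta q=1$, its finiteness when $\Delta=2$, and the case $\ln\Delta=H$ of Theorem~\ref{thm:shannon}. We have not treated process disturbances, sensor noise, bounded inputs or the cost of computing the strategy. It would also be interesting to know how much better a designed arrangement of landmarks can be than a random one of the same density.

\appendix

\section{Proofs of Propositions and Corollaries}

\subsection{Proof of Proposition~\ref{prop:return}}\label{app:return}
\begin{proof}
Put $z=\varphi_k(x)$. Then $\varphi_k(x)-\varphi_j(x)$ is an affine function of $z$ with invertible linear part $I-A^{j-k}$. It therefore equals $(I-A^{j-k})(z-z_*)$ for some fixed $z_*$. If its norm is at most $D$, then $\|z-z_*\|\le\kappa D$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:spacing}}\label{app:spacing}
\begin{proof}
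Choose the points one at a time. Given $c^1,\dots,c^{i-1}$, the next point $c$ must avoid the sets
\[
\{c:\|(A^j-A^{j'})c\|\le2\ell\}\quad(j'<j<b),\qquad
\{c:\|A^jc-A^{j'}c^{i'}\|\le2\ell\}\quad(j,j'<b,\ i'<i).
\]
There are at most $Jb^2$ of them. Since $A^j-A^{j'}=A^j(I-A^{j'-j})$, each has diameter at most $4\kappa^2\ell$. Together they cannot cover a segment of length $5\kappa^2\ell Jb^2$ that starts at the origin. Take $c^i$ to be an uncovered point of that segment.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:draw}}\label{app:draw}
\begin{proof}
Tile $\R^n$ by half-open cubes of diameter $r-\mu$, and consider those that meet $U\oplus\B(0,r+\mu)$. They lie in $U^+$, so there are at most $C\vol U^+$ of them. Take the event that each of these cubes contains a point of $\Pi$ if and only if its center lies in $G$. The requirements for different cubes are independent, and each has probability at least a positive constant. This gives the probability bound.

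Let $x\in U$. If $y(x)=1$, some point of $\Pi$ is within $r+\mu$ of $x$. The center of its cube lies in $G$ and is within $2r$ of $x$. If $y(x)=0$, the cube containing $x$ has no point of $\Pi$, because the landmark of such a point would be within $r$ of $x$. The center of that cube lies outside $G$ and is within $2r$ of $x$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sites}}\label{app:sites}
\begin{proof}
Apply Proposition~\ref{prop:spacing} with $\ell=\|A\|^{\bar n+b}(\Lambda+\rho)+2r$. For every list $\Gamma\subset\B(0,\Lambda)$, the $j$th footprint of the site $c^i$ lies in $\B(A^jc^i,\ell)$. This proves the first claim.

For a fixed list, the $J$ events are determined by disjoint regions and are therefore independent. They all fail with probability at most $(1-\varpi)^J\le e^{-\varpi J}$. There are at most $(2\Lambda+1)^{nK}$ lists with at most $K$ entries in $\B(0,\Lambda)$, and a union bound completes the proof.
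\end{proof}

\subsection{Proof of Corollary~\ref{cor:density}}\label{app:density}
\begin{proof}
The two inequalities in~\eqref{eq:window} are $q_0<1/\Delta$ and $q_1<1/\Delta$. Together they are equivalent to $\Delta q<1$, so Theorem~\ref{thm:main} gives the first claim. The interval is nonempty exactly when $\zeta\ln\Delta<\ln(\Delta/(\Delta-1))$, that is, when $\Delta^{-\zeta}>1-\Delta^{-1}$. For $\mu=0$ we have $\zeta=1$, and this reads $\Delta<2$.
\end{proof}

\end{document}
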